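# How Sparse Can a Latent Structure Graph Be? Thresholds for Learning a Bezier Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent structure models place the latent vectors of a random dot product graph on a curve. Existing methods for fitting an unknown curve start from a spectral embedding and need diverging degrees. We ask how sparse the graph can actually be. For a generic Bezier curve of degree $R$ in $\mathbb R^d$ that starts at the origin and carries a Beta distribution, we show that the parameters can be estimated locally if and only if the average degree $\Delta$ satisfies $\Delta\gg n^{-1/k}$, for an integer $k=k(R,d)$. For bounded $\Delta$ above this threshold, the local minimax rate is $(n\Delta^k)^{-1/2}$. For planar curves, $k=\lceil\sqrt{8R+12}\,\rceil-2$. For $d=R$ and all large $R$, $k=2w_R-1$, where $w_R$ is the size of the $R$th smallest rooted tree. In every fixed dimension, $k$ has order $R^{1/d}$.

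*Keywords:* latent structure models, random dot product graph, sparse networks, minimax rates, tree densities

# 1 Introduction

Networks are often summarized by a few fitted parameters, which then serve as features for prediction. A common source of such parameters is the random dot product graph [12], in which edge probabilities are inner products of latent vectors. The latent structure model (LSM) of Athreya et al. [3] draws these vectors from a parametric distribution on a curve. The manuscript [2] takes the curve to be an unknown Bezier polynomial starting at the origin. It fits the curve to a spectral embedding, estimates a Beta distribution along it, and uses the result for classification and regression.

That procedure has to locate each vertex, so its guarantees require degrees that tend to infinity [2, Remark 4]. But the quantities of interest are finite in number. How sparse can the graph become before they are lost, and how does the answer depend on the curve?

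We show that the average degree can tend to zero polynomially, and we identify the exponent. For example, the threshold is $n^{-1/4}$ for a planar cubic and $n^{-1/5}$ for a planar quartic. Near these thresholds the graph is a forest of bounded components and almost every vertex is isolated. Curves of high degree tolerate more sparsity in higher dimension, although they have more parameters there.

The closest statistical work is that of Bickel et al. [5], who introduced estimation by tree counts. For block models with average degree bounded below, they obtain root-$n$ rates under the assumption that a Jacobian has full rank. Abbe et al. [1] learn graphons at constant degree under a Kesten–Stigum condition. Dharmawan and Chin [7] find the motif order needed to separate symmetric mixtures of latent rays. None of these works gives a threshold at vanishing degree. Our contribution is a lower bound for all estimators in this regime, together with a determination of the tree size at which the Jacobian first has full rank.

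Several ideas are borrowed. That trees with $k$ edges appear at degree $n^{-1/k}$ is due to Erdős and Rényi [9], and the branching process description of components follows Bollobás et al. [6]. The principle that the first identifying moment governs sample complexity is familiar from orbit recovery [4]. Lemma 7 is a weighted relative of Roé's maximal rank theorem for double points [11], and its proof differentiates with respect to a generic parameter, as in [8].

Section 2 states the model and results, Section 3 draws consequences for supervised learning, and Section 4 discusses what remains open. All proofs are in the Appendix.

# 2 Setup and Methodology

## 2.1 Notation and Scope

Fix $2\le d\le R$. Let $\mathcal P$ be the space of polynomials of degree at most $R$ that vanish at $0$. Let $F_\theta$ be the Beta distribution with parameter $\theta=(\theta_1,\theta_2)$ and density $f$. The sparsity factor $\rho_n>0$ is known, and $\Delta=n\rho_n$ is assumed bounded above. A tree $T$ has $e(T)$ edges. A property is *generic* if it holds outside the zero set of a nonzero polynomial. Constants $c,C>0$ do not depend on $n$, and dots denote derivatives in a parameter direction.

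List the unlabeled rooted trees in order of size, and let $w_j$ be the number of vertices of the $j$th:
$$(w_1,w_2,\dots)=(1,2,3,3,4,4,4,4,5,\dots).$$
By Otter's theorem [10], the number $r_s$ of rooted trees with $s$ vertices satisfies $r_s\sim C\alpha^s s^{-3/2}$, where $\alpha=2.9557\ldots$.

## 2.2 Definitions and Models

**Definition 1** (Sparse Bezier LSM [2, 3]). Let $B=[b_1\cdots b_R]^\top\in\mathbb R^{R\times d}$ have rank $d$, and put
$$p(t)=\sum_{r=1}^R\binom Rr t^r(1-t)^{R-r}b_r,\qquad K(s,t)=p(s)^\top p(t).$$
Draw $t_1,\dots,t_n$ independently from $F_\theta$. Given these, draw independent edges $A_{ij}\sim\text{Bernoulli}(\rho_nK(t_i,t_j))$ for $i<j$. The parameter is $\eta=(BB^\top,\theta)$. It ranges over the set $\mathcal H$ on which the polynomial $K(s,t)/(st)$ is positive on $[0,1]^2$.

*Remark 1.* The matrix $BB^\top$ records the control points up to an orthogonal transformation. The set $\mathcal H$ is a manifold of dimension $D=dR-\binom d2+2$, and the positivity condition holds whenever $B$ has positive entries. The average degree has order $\Delta$. Since $p$ spans at most $R$ dimensions, nothing is lost by assuming $d\le R$.

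**Definition 2** (Tree index). The density of a tree $T$ is $\tau_T(\eta)=E\prod_{uv\in T}K(t_u,t_v)$. Let $\Phi_m=(\tau_T)_{1\le e(T)\le m}$. The *tree index* $k=k(R,d)$ is the least $m$ for which the differential $d\Phi_m$ has rank $D$ somewhere on $\mathcal H$. A parameter is *regular* if both $d\Phi_k$ and $d\Phi_{k-1}$ attain their maximal ranks there.

Tree densities are rational functions of $(B,\theta)$, so generic parameters are regular. Lemmas 3 and 6 show that $k$ is finite.

## 2.3 Main Results

We first relate the tree index to estimation, then compute it, and finally consider estimation without a preliminary neighborhood. The estimator is a weighted method of moments.

---

**Algorithm 1:** Fitting a Bezier LSM from tree counts.

**Data:** Adjacency matrix $A$, sparsity $\rho_n$, tree size $m$, compact set $\mathcal U\subset\mathcal H$.

**Result:** Estimate $\hat\eta$.

1. For each tree with $1\le e(T)\le m$, let $\hat\tau_T$ be the average of $\rho_n^{-e(T)}\prod_{uv\in T}A_{\iota(u)\iota(v)}$ over injections $\iota$ from its vertices to $\{1,\dots,n\}$.
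2. Return a minimizer over $\mathcal U$ of $\mathcal L(\eta)=\sum_T n\Delta^{e(T)}(\hat\tau_T-\tau_T(\eta))^2$.

---

**Theorem 1** (Threshold and rate). *Let $\eta_0$ be regular and let $\epsilon_n=(n\Delta^k)^{-1/2}$. For every sufficiently small compact neighborhood $\mathcal U$ of $\eta_0$, the following hold for all large $n$.*

*(a) Algorithm 1 with any fixed $m\ge k$ satisfies $\sup_{\eta\in\mathcal U}E_\eta\|\hat\eta-\eta\|^2\le C\epsilon_n^2$.*

*(b) Every estimator $\tilde\eta$ satisfies $\sup_{\eta\in\mathcal U}P_\eta\big(\|\tilde\eta-\eta\|\ge c\min\{1,\epsilon_n\}\big)\ge1/4$.*

*Moreover, there is a fixed $\eta_1\ne\eta_0$ in $\mathcal U$ such that $\mathrm{TV}(P_{\eta_0},P_{\eta_1})\to0$ whenever $n\Delta^k\to0$.*

Thus uniformly consistent estimation on $\mathcal U$ is possible exactly when $\Delta\gg n^{-1/k}$.

**Theorem 2** (Value of the tree index).

*(a) For every $R\ge2$,*
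$$k(R,2)=\big\lceil\sqrt{8R+12}\,\big\rceil-2.$$

*(b) For fixed $d$, as $R\to\infty$,*
$$1-o(1)\le\frac{k(R,d)^d}{d\cdot d!\,w_1\cdots w_d\,R}\le4+o(1).$$

*(c) If $d\ge R^\varepsilon$ for a fixed $\varepsilon>0$, then $k(R,d)\sim\log(dR)/\log\alpha$.*

*(d) For all sufficiently large $R$,*
$$k(R,R)=2w_R-1.$$

**Example 1** (Planar curves). Part (a) gives the following thresholds.

| Degree $R$ | 2–3 | 4 | 5–6 | 7–8 | 9–11 |
|---|---|---|---|---|---|
| Critical $\Delta$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/6}$ | $n^{-1/7}$ | $n^{-1/8}$ |

A cubic model has seven parameters, and the seven trees with one to four edges suffice. In general, counting trees gives the wrong answer. For $R=9$ there are 19 parameters, yet the 47 trees with one to seven edges do not suffice.

Call a curve *proper* if $p$ is injective outside a finite subset of $\mathbb C$. This generic condition excludes redundant parameterizations such as $p(t^2)$. The next result shows that the anchor $p(0)=0$ leaves no exceptional proper curves.

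**Theorem 3** (Global estimation). *There is a finite $m_0=m_0(R,d)\ge k$ such that, for every compact set $\mathcal U\subset\mathcal H$ of parameters with proper curves, Algorithm 1 with $m=m_0$ satisfies*
$$\sup_{\eta\in\mathcal U}E_\eta\|\hat\eta-\eta\|^2\le C/(n\Delta^{m_0}).$$
*If $n\Delta^{m_0}\to\infty$, then also $\|\hat\eta-\eta\|=O_P(\epsilon_n)$ at every regular $\eta\in\mathcal U$.*

# 3 Applications

Consider the regression model of [2] with a fixed number of graphs on $n$ vertices. Suppose their parameters are regular and lie in a set $\mathcal U$ as in Theorem 3, and the design matrix of Beta parameters has full column rank. Least squares coefficients are smooth functions of a full-rank design. Hence, when $n\Delta^{m_0}\to\infty$, using the output of Algorithm 1 in place of the true features changes the coefficients by $O_P(\epsilon_n)$. This is $O_P(n^{-1/2})$ at every constant average degree, however small.

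For classification, the last assertion of Theorem 1 gives a converse. Below the threshold there are two fixed, distinct models that no classifier can tell apart from one graph with accuracy asymptotically better than chance, even if both models are known.

# 4 Discussion

A latent curve can be learned from graphs far too sparse to locate their vertices. The limit is set by the tree index, which we determined exactly in the plane and for full-dimensional curves of large degree.

The sharp threshold is local. Distant parameters may share the value of $\Phi_k$, and we have not determined the least $m_0$ in Theorem 3. For fixed $d\ge3$, our asymptotic bounds on $k$ differ by a factor of $4^{1/d}$. Finally, the results concern a single curve and do not extend to all mixtures, since trees cannot see the slopes of the symmetric rays in [7].

# Appendix A: Proofs of Theorems

## A.1 Threshold and Rate

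Write $\mu=Ep(t)$ and $g(t)=\mu^\top p(t)=\int K(s,t)\,dF_\theta(s)$.

**Lemma 1.** *Suppose $K\le\bar K$, $\nu\ge1$, and $\lambda=\nu\rho$ satisfies $\lambda\bar K\le1/2$. Let $\tilde P$ be the law of the graph with sparsity $\rho$ and a Poisson$(\nu)$ number of vertices. For each tree $T$, including the single vertex, put*
$$\xi_T=\frac{\nu\lambda^{e(T)}}{|\mathrm{Aut}\,T|}\,E\Big[\prod_{uv\in T}K(t_u,t_v)\prod_{v\in T}e^{-\lambda g(t_v)}\Big].$$
*Let $Q$ be the law of a uniformly labeled forest with independent Poisson$(\xi_T)$ numbers of components isomorphic to $T$. Then $\mathrm{TV}(\tilde P,Q)\le2\lambda\bar K$.*

*Proof.* Consider the branching process whose root has type drawn from $F_\theta$, and in which type $t$ has Poisson offspring with intensity $\lambda K(t,s)\,dF_\theta(s)$. It is subcritical. For a function $\psi$ of its rooted family tree, $\nu E\psi=\sum_T\xi_T\sum_{o\in T}\psi(T,o)$. Taking $\psi(T,o)=1-\deg(o)/2$ gives
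$$\sum_T\xi_T=\nu-\lambda\nu\|\mu\|^2/2.\tag{1}$$

Under $\tilde P$, the number $n'$ of vertices, their types and the graph have joint density
$$e^{-\nu}\frac{\nu^{n'}}{n'!}\prod_if(t_i)\prod_{ij\in A}\rho K_{ij}\prod_{ij\notin A}(1-\rho K_{ij}),$$
where $K_{ij}=K(t_i,t_j)$. Replace the last product by $\exp\{\lambda\nu\|\mu\|^2/2-\lambda\sum_ig(t_i)\}$, and restrict to forests. By (1), the resulting measure gives the component counts $(n_T)$ mass $\prod_Te^{-\xi_T}\xi_T^{n_T}/n_T!$. It is therefore a probability measure with graph marginal $Q$.

On forests, its log likelihood ratio with respect to $\tilde P$ is at least
$$\frac\rho2\Big\|\sum_ip(t_i)-\nu\mu\Big\|^2-\frac\rho2\sum_iK_{ii}-\rho\sum_{ij\in A}K_{ij}\ \ge\ -\tfrac32\rho n'\bar K,$$
using $-\log(1-x)\ge x$. Hence $\mathrm{TV}\le\frac32\lambda\bar K+\tilde P(\text{there is a cycle})$. The last probability is at most $\sum_{j\ge3}(\lambda\bar K)^j/(2j)\le\lambda\bar K/2$. $\square$

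*Proof of Theorem 1.* (a) The statistic $\hat\tau_T$ is unbiased. Vertex-disjoint copies of $T$ are independent. Copies sharing $v\ge1$ vertices share $j\le v-1$ edges, and together they contribute $O(n^{-v}\rho_n^{-j})=O(n^{-1}\Delta^{-e(T)})$ to the variance. Thus $E_\eta\mathcal L(\eta)\le C$. Since $\mathcal L(\hat\eta)\le\mathcal L(\eta)$, the triangle inequality gives
$$E_\eta\|\Phi_j(\hat\eta)-\Phi_j(\eta)\|^2\le C/(n\Delta^j)\qquad(j\le m).\tag{2}$$
Take $j=k$, and note that $\Phi_k$ has a Lipschitz inverse on a small $\mathcal U$.

(b) Near $\eta_0$, the rank of $d\Phi_{k-1}$ is constant and less than $D$. So there is a smooth path $\eta_u\in\mathcal U$, $0\le u\le u_0$, on which $\Phi_{k-1}$ is constant and $\|\eta_u-\eta_0\|\ge u/2$. Along it $K\le\bar K$ and $|\dot K|\le CK$, and the Beta score has bounded variance.

First suppose $\Delta\le\Delta_0$, a small constant. Apply Lemma 1 with $\nu=2n$, so that $\lambda=2\Delta$.

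If $e(T)=j<k$, expand $\exp\{-\lambda\sum_vg(t_v)\}$ in powers of $\lambda$. The term of order $i$ contributes densities of trees with $j+i$ edges, because a factor $g(t_v)$ attaches a leaf at $v$. These are constant on the path when $j+i<k$. Hence $\dot\xi_T=O(\nu\lambda^k)$, while $\xi_T\ge c\nu\lambda^j$.

If $e(T)=j\ge k$, the Cauchy–Schwarz inequality gives $\dot\xi_T^2/\xi_T\le C\nu(j+1)^2(\lambda\bar K)^j$. There are at most $4^j$ such trees.

Together these bounds give $\sum_T\dot\xi_T^2/\xi_T\le Cn\Delta^k$. The squared Hellinger distance between the laws $Q$ at $u=0$ and $u=h$ is therefore at most
$$\sum_T\big(\sqrt{\xi_T(h)}-\sqrt{\xi_T(0)}\big)^2\le Ch^2n\Delta^k.$$
The Poissonized graph has at least $n$ vertices with probability tending to one, and its first $n$ vertices then induce the original model. Consequently
$$\mathrm{TV}(P_{\eta_0},P_{\eta_h})\le C\Delta+Ch/\epsilon_n.\tag{3}$$
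Fix $\Delta_0$ so that the first term is at most $1/4$.

If $\Delta>\Delta_0$, reveal the $t_i$. The Fisher information for $u$ is then at most $C(n+n^2\rho_n)\le C'n$, so $\mathrm{TV}\le Ch/\epsilon_n$.

In both cases, $h=c\min\{1,\epsilon_n\}$ gives $\mathrm{TV}\le1/2$ for small $c$, and Le Cam's two-point argument proves (b). Taking $h=u_0$ in (3) proves the last assertion. $\square$

## A.2 From Trees to Weighted Moments

Give the variable $z_i$ weight $w_i$. Order the monomials in $z_1,z_2,\dots$ by weight, breaking ties by the exponent of the last variable in which they differ, smaller first. Call them $\phi_1=1$, $\phi_2=z_1$, $\phi_3=z_1^2$, $\phi_4=z_2,\dots$. Let $T_j$ be the rooted tree whose root has one branch $T_i$ for each factor $z_i$ of $\phi_j$. By induction on size, this lists each rooted tree once, $T_j$ has $w_j$ vertices, and $\phi_j$ has weight $w_j-1$.

For a curve $p$, define recursively
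$$v_j=E[\phi_j(y_1(t),y_2(t),\dots)\,p(t)],\qquad y_j=v_j^\top p.\tag{4}$$
Then $\tau_{T_j}=E\phi_j(y_1,y_2,\dots)$, and each $y_j\in\mathcal P$ depends only on $(K,\theta)$. Also, $v_i^\top v_j$ is the density of the tree obtained by joining the roots of $T_i$ and $T_j$. Put $V=[v_1\cdots v_d]$ and $y=(y_1,\dots,y_d)^\top=V^\top p$.

Let $\mathcal V_m$ be the space of polynomials in $z_1,\dots,z_d$ of weight at most $m$, and let $N_d(m)$ be its dimension. At $(z,\theta)$ with $z\in\mathcal P^d$, consider the linear system
$$E\big[\nabla P(z(t))^\top\delta(t)+P(z(t))\sigma(t)\big]=0\quad\text{for all }P\in\mathcal V_m.\tag{5}$$
The unknowns are $(\delta,\dot\theta)\in\mathcal P^d\times\mathbb R^2$, and $\sigma$ is $\dot\theta_1\log t+\dot\theta_2\log(1-t)$ minus its mean. The left side is the derivative of $EP(z(t))$ in the direction $(\delta,\dot\theta)$. Call $m$ *sufficient* if (5) has only the zero solution at some $(z,\theta)$, and hence at generic $(z,\theta)$.

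We use two elementary facts repeatedly. Any $j$ distinct real powers of $1+t$ are linearly independent modulo $t^j$, by the Vandermonde determinant. The functionals $\delta\mapsto E[t^i\delta]$, $0\le i<R$, form a basis of $\mathcal P^*$, because $E[\delta^2/t]>0$ for $\delta\ne0$.

**Lemma 2.** *Let $\mathcal S$ be a set of $j\le R$ monomials that is closed under taking divisors. For generic $(z,\theta)$, the functionals $\delta\mapsto E[\phi(z)\delta]$, $\phi\in\mathcal S$, are linearly independent on $\mathcal P$.*

*Proof.* Let $z_i$ be the degree-$R$ Taylor polynomial of $(1+t)^{\omega_i}-1$, with the $\omega_i$ rationally independent. The span of $\mathcal S$ is translation invariant, so it contains polynomials with $P_i(z(t))=t^i+O(t^j)$ for $0\le i<j$. As $\varepsilon\to0$, we have $\varepsilon^{-i}E[P_i(z(\varepsilon t))\delta]\to E[t^i\delta]$. Independence thus holds at $z(\varepsilon\,\cdot)$ for small $\varepsilon$, and hence generically. $\square$

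**Lemma 3.** *The tree index is the least sufficient $m$. Moreover, $k\ge2w_d-1$ and $N_d(k)\ge dR+3$.*

*Proof. Step 1: realizing generic coordinates.* For generic $(z,\theta)$, the matrices $(E[\phi_i(z)z_l])_{i,l\le j}$ are invertible for all $j\le d$. Indeed, $\phi_1,\dots,\phi_j$ involve only $z_1,\dots,z_{j-1}$. The determinant is thus linear in $z_j$, and it is nonzero by induction and Lemma 2.

A substitution $\tilde z_j=z_j+\sum_{l<j}c_{jl}z_l$ preserves $\mathcal V_m$ and each span of $\phi_1,\dots,\phi_j$. It therefore preserves these invertibility statements and the rank of (5). Choose it so that $G=(E[\phi_i(\tilde z)\tilde z_l])_{i,l\le d}$ is symmetric. This can be done successively in $j$, since the conditions $G_{ij}=G_{ji}$, $i<j$, form an invertible linear system for $(c_{jl})_{l<j}$.

Write $G^{-1}=HH^\top$ with $H$ complex, and put $p=H^\top\tilde z$. Induction in (4) gives $V=H^\top G$ and $y=\tilde z$. A complex curve is enough to show that a rational function of $(B,\theta)$ is nonzero. In particular, $V$ is generically invertible.

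*Step 2: a sufficient $m$ satisfies $m\ge k$.* Work at the point from Step 1. Each monomial of $\mathcal V_m$, evaluated at $y$, has as its mean the density of a tree with at most $m$ edges. So a direction in the kernel of $d\Phi_m$ has $\dot y=0$ and $\dot\theta=0$. Near this point,
$$K(s,t)=y(s)^\top(V^\top V)^{-1}y(t),\qquad V^\top V=(E[\phi_i(y)y_l])_{i,l\le d}.$$
Hence $\dot K=0$. The directions $\dot B$ with $\dot K=0$ form a space of dimension $\binom d2$, so $d\Phi_m$ has rank $D$ there, and hence generically.

*Step 3: $k\ge2w_d-1$.* If a tree has at most $2w_d-2$ edges, then one side of each edge has fewer than $w_d$ vertices, and so is some $T_i$ with $i<d$. Take a nonzero $u\perp v_1,\dots,v_{d-1}$, and put $\dot p=uu^\top p/2$ and $\dot\theta=0$. An edge with sides $T_i,T_j$ contributes $(u^\top v_i)(u^\top v_j)=0$ to the derivative of the density. Yet $\dot K\ne0$.

*Step 4: $k$ is sufficient.* Work at a point where $d\Phi_k$ has rank $D$ and $V$ is invertible. Let $(\delta,\dot\theta)$ solve (5) with $m=k$ and $z=y$, and put $\dot p=V^{-\top}\delta$. The linear form $\ell_i(z)=v_i^\top V^{-\top}z$ equals $z_i$ for $i\le d$, so it has weight at most $w_i$ for all $i$. Thus $P_j=\phi_j(\ell_1,\ell_2,\dots)\in\mathcal V_{w_j-1}$.

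Suppose $\dot v_i=0$ for every branch $T_i$ of $T_j$, so that $\dot y_i=\ell_i(\delta)$ for these $i$. Then $\dot\tau_{T_j}$ is the left side of (5) for $P=P_j$, and $v_l^\top\dot v_j$ is the left side for $P=P_jz_l$, $l\le d$. By induction, $\dot v_j=0$ whenever $w_j\le k+1-w_d$.

Any tree with at most $k$ edges can be rooted at a centroid. Its branches then have at most $(k+1)/2\le k+1-w_d$ vertices, by Step 3. So its density has zero derivative. It follows that $\dot K=0$ and $\dot\theta=0$, and therefore $\delta=\dot y=0$.

Finally, (5) has $dR+2$ unknowns and at most $N_d(k)-1$ independent equations. $\square$

## A.3 Criteria for Sufficiency

**Lemma 4.** *Let $\theta=(2,2)$, and let $u$ be a polynomial of degree at most $r$, $r\ge1$, with $u(0)=0$. If $E[jt^{j-1}u+t^j\sigma]=0$ for $1\le j\le r+2$, then $u=0$ and $\dot\theta=0$.*

*Proof.* By integration by parts, $h=\sigma-(uf)'/f$ satisfies $E[t^jh]=0$ for $0\le j\le r+2$. Since $f=6t(1-t)$,
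$$h=\dot\theta_1\log t+\dot\theta_2\log(1-t)+\frac{u(1)}{1-t}+(\text{a polynomial of degree}<r).$$
With $x=t/(1-t)$, the function $(1-t)^rh^{(r)}$ is a linear combination of $x^{-r},1,x$. By Descartes' rule and Rolle's theorem, a nonzero $h$ has at most $r+2$ zeros in $(0,1)$. Some polynomial of degree at most $r+2$ then has the same sign as $h$ almost everywhere, contradicting orthogonality. So $h=0$. Its behavior at the endpoints gives $\dot\theta=0$, and then $uf=0$. $\square$

For a formal power series curve $\gamma$ with $\gamma_1'=1$, define
$$J_\gamma:\mathcal V_m\to\mathbb R[t]/(t^{R+3})\times\big(\mathbb R[t]/(t^R)\big)^{d-1},\qquad P\mapsto\big(P(\gamma),\partial_2P(\gamma),\dots,\partial_dP(\gamma)\big).$$

**Lemma 5.** *If some $J_\gamma$ is onto, then $m$ is sufficient.*

*Proof.* Translating $z_1$, and subtracting a quadratic in $z_1$ from each other variable, preserve $\mathcal V_m$ and commute with $\partial_2,\dots,\partial_d$. So assume $\gamma_1=t$ and $\gamma_i=O(t^3)$ for $i\ge2$. Truncating $\gamma$ at degree $R$ leaves $\ker J_\gamma$ unchanged, by Taylor's formula and $2R+1\ge R+3$. So assume also $\gamma\in\mathcal P^d$.

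In (5), take $z(t)=\gamma(\varepsilon t)$ and $\theta=(2,2)$. Write $\delta_1=\varepsilon u_1$, and $\delta_i=\varepsilon^{5/2}u_i$ for $i\ge2$. Then
$$\nabla P(z)^\top\delta=\varepsilon(P\circ\gamma)'(\varepsilon t)\,u_1+\sum_{i\ge2}\partial_iP(\gamma(\varepsilon t))\big(\varepsilon^{5/2}u_i+O(\varepsilon^3)u_1\big).$$

For $1\le j\le R+2$, choose $P$ with $J_\gamma P=(t^j,0,\dots,0)$. After division by $\varepsilon^j$, its equation converges as $\varepsilon\to0$ to $E[jt^{j-1}u_1+t^j\sigma]=0$.

For $i\ge2$ and $0\le j<R$, choose $P$ whose image is $t^j$ in position $i$ and zero elsewhere. After division by $\varepsilon^{j+5/2}$, its equation converges to $E[t^ju_i]=0$.

The limiting square system is nonsingular by Lemma 4, so the system is nonsingular for small $\varepsilon$. $\square$

**Lemma 6.** *Let $q_1,\dots,q_{d-1}$ be positive integers. Suppose $\mathcal V_l$ contains $R+3$ monomials that are divisible by no $z_i^{q_i}$. Then $l+\max_{i<d}\max\{w_{i+1},q_iw_i\}$ is sufficient.*

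*Proof.* Put $\gamma_1=1+t$ and $\gamma_{i+1}=\gamma_i^{q_i}$. The given monomials restrict to distinct powers of $1+t$, so $\mathcal V_l$ maps onto $\mathbb R[t]/(t^{R+3})$. Take $P=Q_1+\sum_{i\ge2}(z_i-z_{i-1}^{q_{i-1}})Q_i$ with $Q_i\in\mathcal V_l$. Along $\gamma$,
$$P=Q_1,\qquad\partial_iP=\partial_iQ_1+Q_i-q_iz_i^{q_i-1}Q_{i+1}\quad(i\ge2),$$
where the last term is absent for $i=d$. Choosing $Q_1,Q_d,Q_{d-1},\dots,Q_2$ in that order shows that $J_\gamma$ is onto. $\square$

In the plane, the dimension count in Lemma 3 is exact.

**Lemma 7.** *Let $d=2$ and $m\ge5$, and put $N=N_2(m)=\lfloor(m+2)^2/4\rfloor$. If $2R+3\le N$, then some $J_\gamma$ is onto.*

*Proof.* Take $\gamma=(t,\sum_{i\ge0}\zeta_it^i)$ with indeterminates $\zeta_i$, and work over the field they generate. Define functionals on $\mathcal V_m$ by
$$\Gamma_{l,j}(P)=\text{the coefficient of }t^j\text{ in }(\partial_2^lP)(\gamma(t)).$$
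They vanish for $j<0$ and satisfy $\partial\Gamma_{l,j}/\partial\zeta_i=\Gamma_{l+1,j-i}$. If no $J_\gamma$ is onto, there is a nontrivial relation
$$\sum_{j\le j_0}a_j\Gamma_{0,j}+\sum_{j\le j_1}a'_j\Gamma_{1,j}=0,\qquad j_0\le R+2,\quad j_1\le R-1.\tag{6}$$
Specializing to $\gamma_2=(1+t)^{\sqrt2}$ shows that the $\Gamma_{0,j}$ with $j<N$ are independent. So are the $\Gamma_{1,j}$ with $j<N_2(m-2)=N-m-1$. Since $R+3\le N$ and $R\le N-m-1$, both sums in (6) occur. We may assume $a_{j_0}a'_{j_1}\ne0$.

*Step 1: lengthening the relation.* Let $\partial_*$ be the derivation with $\partial_*\zeta_i=(i+1)\zeta_{i+1}$. For real $P$, the chain rule gives
$$(j+1)\Gamma_{l,j+1}(P)=\Gamma_{l,j}(\partial_1P)+\partial_*\Gamma_{l,j}(P).$$
Apply $\partial_*$ to (6), and add (6) evaluated at $\partial_1P$. The result is a relation with top indices exactly $(j_0+1,j_1+1)$. Do this $s=N-2-j_0-j_1\ge0$ times.

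Let $\mathcal W$ be the span of the $\Gamma_{0,j}$ with $j\le j_0+s$ and the $\Gamma_{1,j}$ with $j\le j_1+s$. These $N+s$ functionals satisfy $s+1$ independent relations, so $\dim\mathcal W\le N-1$.

*Step 2: differentiating the relation.* Put $\kappa=\max\{3,j_0-j_1\}$, and now let $a'_j$ denote the coefficients of the last relation. Differentiating that relation in $\zeta_i$, for $i\ge\kappa$, shows that $\sum_ja'_j\Gamma_{2,j-i}\in\mathcal W$. Letting $i$ descend from $j_1+s$ to $\kappa$ gives $\Gamma_{2,j}\in\mathcal W$ for all $j\le j_1+s-\kappa$.

Hence $\partial/\partial\zeta_\kappa$ maps the generators of $\mathcal W$, and so all of $\mathcal W$, into $\mathcal W$. Applying it repeatedly to the $\Gamma_{0,j}$ gives $\Gamma_{l,j}\in\mathcal W$ whenever $j+l\kappa<j_0+s+1$. Now
$$j_0+s+1=N-1-j_1\ \ge\ N-R-3+\kappa\ \ge\ \Lambda:=\kappa+\frac{m^2+4m-9}{8}.$$
So the $\Gamma_{l,j}$ with $j+l\kappa<\Lambda$ do not span the dual of $\mathcal V_m$.

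*Step 3: a specialization at which they span.* Rank cannot increase under specialization, so this will be a contradiction. Take $\gamma_2=t^q$ with $q\ge2$. Write a nonzero $P\in\mathcal V_m$ as $(z_2-z_1^q)^lQ$ with $Q(t,t^q)\ne0$. Then $Q\in\mathcal V_{m-lq}$, so $Q(t,t^q)$ has degree at most $(m-lq)q/2$. Therefore $\Gamma_{l,j}(P)\ne0$ for some $j$ with
$$j+l\kappa\le mq/2+l(\kappa-q^2/2),\qquad l\le m/q.\tag{7}$$
It remains to choose $q$ so that this bound is less than $\Lambda$. Let $q_0=\lfloor\sqrt{2\kappa}\rfloor\ge2$ and $x=\kappa-q_0^2/2\in\{0,\frac12,1,\dots\}$. Then
$$\Lambda=mq_0/2+x+\omega,\qquad\omega=\big((m-2q_0)^2+4m-9\big)/8.$$

If $x\ge3/2$, take $q=q_0+1$. The bound in (7) is at most $m(q_0+1)/2<\Lambda$.

If $x\le1$, take $q=q_0$. We need $(l-1)x<\omega$. When $l\le(m-1)/2$, this follows from $(m-3)/2<(4m-9)/8$. Otherwise $l=m/2$, $q_0=2$ and $m\ge6$, so $\omega\ge(4m-5)/8>l-1$. $\square$

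## A.4 Value of the Tree Index

*Proof of Theorem 2.* (a) The stated value is the least $m$ with $N_2(m)\ge2R+3$. Lemma 3 gives the lower bound. For $R\ge4$ we have $m\ge5$, and Lemmas 5 and 7 give the upper bound. For $R=2$ we have $m=4$, and $J_\gamma$ is onto for $\gamma=(t,0)$.

For $R=3$ we check directly that $m=4$ is sufficient. Let $\theta=(2,2)$, and let $\chi$ be the monic cubic orthogonal polynomial for the weight $tf(t)$. Put $\pi(t)=at^2-\chi(0)$ and $z=(t,\chi+\pi)$.

By Lemma 4 with $r=3$, the equations for $P=z_1,\dots,z_1^4$ confine $(\delta_1,\dot\theta)$ to a line that does not depend on $a$. By Lemma 4 with $r=2$, the nonzero points of this line have $\deg\delta_1=3$, so $E[t\chi\delta_1]\ne0$. Since $E[\chi\delta_2]=0$, the equation for $P=(z_2-\pi(z_1))^2$ reads
$$E[\chi^2\sigma]=4aE[t\chi\delta_1].$$
For all but one $a$, this forces $(\delta_1,\dot\theta)=0$. The equations for $z_2,z_1z_2,z_1^2z_2$ then give $\delta_2=0$.

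(b) Counting lattice points gives $N_d(l)\sim l^d/(d!\,w_1\cdots w_d)$, so Lemma 3 gives the lower bound. For the upper bound, put $\beta=\log(2d)/d<1$ and $q_i=\lceil\beta l/w_i\rceil$. The fraction of monomials in $\mathcal V_l$ divisible by $z_i^{q_i}$ tends to $(1-\beta)^d\le1/(2d)$. So for large $l$, at least half are divisible by none of these. Take the least $l$ with $N_d(l)\ge2R+6$. Lemma 6 gives $k\le(1+\beta)l+O(1)$, and $(1+\beta)^d\le2d$.

(c) Let $M_s=r_1+\dots+r_s=\alpha^{s+o(s)}$. Since $dR\le N_d(k)\le M_{k+1}$, the lower bound follows.

Write $w=w_R$, fix an integer $h>1+1/\varepsilon$, and put $s=\lceil w/(h-1)\rceil$ and $d'=M_s$. For large $R$, we have $s<w_d$ and $\binom{d'}h\ge R+3$. Apply Lemma 6 in the first $d'$ variables, with $q_i=2$ and $l=hs$. If $m\ge(h+2)s$, then at a generic point (5) forces $\dot\theta=0$ and $\delta_1=\dots=\delta_{d'}=0$.

We treat $j>d'$ in increasing order. Once the earlier unknowns vanish, the equation for $P=z_j\phi$ reads $E[\phi(z)\delta_j]=0$. This applies to every monomial $\phi$ in the set
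$$\mathcal S_j=\{\text{monomials of weight}\le m-w_j\text{ in variables of weight}<w_j\}.$$
If $|\mathcal S_j|\ge R$, then Lemma 2, applied to the first $R$ members of $\mathcal S_j$, gives $\delta_j=0$.

When $m-w_j\ge hs$, the products of $h$ distinct variables among the first $d'$ show that $|\mathcal S_j|\ge R$. Hence $k\le w_d+(h+1)s$. Since $w_j\sim\log j/\log\alpha$, letting $R\to\infty$ and then $h\to\infty$ proves (c).

(d) Lemma 3 gives $k\ge2w-1$. Run the preceding argument with $h=6$ and $m=2w-1$, which exceeds $8s$ for large $R$. We must show that $|\mathcal S_j|\ge R$ for $d'<j\le R$. This number depends only on $i=w-w_j$, and we denote it by $S(i)$.

If $i\ge w/4$, then $m-w_j\ge6s$ for large $R$, so $S(i)\ge R$. Also $S(0)=M_w\ge R$. It thus suffices to prove $S(i+1)\ge S(i)$ for $0\le i<w/4$.

Put $a=w-1-i$, so that $a>2i+5$ for large $R$. Then $S(i)$ counts monomials of weight at most $a+2i$ in variables of weight at most $a$. Passing to $i+1$ loses the $r_aM_{2i+1}$ monomials that contain a variable of weight $a$. It gains at least the
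$$r_{a-1}r_{2i+3}+r_{a-2}r_{2i+4}$$
monomials of weight exactly $a+2i+1$ that contain a variable of weight $a-1$ or $a-2$.

For $u\ge2$ we have $r_{u+1}\ge2r_u$, since adding a new root and adding a leaf at the root are injections with disjoint images. By induction, $M_u\le r_{u+1}$ for all $u\ge1$. Finally, $r_{u-1}\ge r_u/3$ for large $u$, because $\alpha<3$. So the gain is at least $(\frac23+\frac49)r_ar_{2i+2}$, and the loss is at most $r_ar_{2i+2}$. $\square$

## A.5 Global Estimation

*Proof of Theorem 3.* Since $g(t)/t>0$ on $[0,1]$, there is $t_0>0$ such that $g'>0$ on $[0,t_0]$ and $g>g(t_0)$ on $(t_0,1]$.

The vectors (4) of rooted stars are $E[g^jp]$, $j\ge0$. If $u$ is orthogonal to all of them, then the image of the signed measure $u^\top p\,dF_\theta$ under $g$ is zero. So $u^\top p=0$ on $[0,t_0]$, and $u=0$. We may therefore choose $d$ stars whose vectors form an invertible matrix $Z$. The entries of $Z^\top Z$ and all moments of $Z^\top p(t)$ are tree densities.

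*Injectivity.* Suppose two proper models $(p,\theta)$ and $(\tilde p,\tilde\theta)$ have the same tree densities. After an orthogonal transformation they have the same $Z$. Their latent vectors then have the same moments, and so the same law. Thus $p([0,1])=\tilde p([0,1])$.

Both maps are birational onto the same algebraic curve, so $\tilde p=p\circ\psi$ for a Möbius map $\psi$. Each has its only pole at infinity, so $\psi$ is affine. By properness, $\psi$ maps $[0,1]$ onto itself. Since $p(1)\ne0=\tilde p(0)$, it is the identity. Hence $\tilde p=p$, and then $\tilde\theta=\theta$.

*Injectivity of the differential.* Suppose $(\dot p,\dot\theta)$ annihilates every tree density. Then $\Omega=\dot ZZ^{-1}$ is antisymmetric. Subtracting $\Omega p$ from $\dot p$ leaves $\dot\eta$ unchanged and makes $\dot Z=0$. All moments of $p(t)$ then have zero derivative. With $I(t)=\int_0^t\sigma f$, integration by parts gives
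$$\int_0^1\nabla P(p)^\top(f\dot p-Ip')\,dt=0$$
for every polynomial $P$, and hence for every $C^1$ function $P$.

Taking $P(x)=\varphi(\mu^\top x)$ with arbitrary $\varphi$ shows that $I/f=\mu^\top\dot p/g'$ on $(0,t_0)$. Since $f'/f$ is rational, $\sigma=I'/f$ is rational there. This forces $\dot\theta=0$, so $I=0$ and $\mu^\top\dot p=0$. Taking $P(x)=\varphi(\mu^\top x)x_i$ now gives $\dot p_i=0$ on $(0,t_0)$. Hence $\dot p=0$.

*Conclusion.* After clearing positive denominators, the equations $\tau_T(B,\theta)=\tau_T(\tilde B,\tilde\theta)$ and $\dot\tau_T=0$ are polynomial in finitely many variables. By Hilbert's basis theorem, finitely many trees imply all the equations in each family. So for some $m_0$, the map $\Phi_{m_0}$ is an immersion that is injective on proper models. It has a Lipschitz inverse on the compact set $\mathcal U$, and (2) with $j=m_0$ gives the risk bound.

If $n\Delta^{m_0}\to\infty$, then $\hat\eta$ is consistent. At a regular $\eta$, it therefore lies with probability tending to one in a neighborhood on which $\Phi_k$ has a Lipschitz inverse. Now apply (2) with $j=k$. $\square$
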